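\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\espe}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toas}{\xrightarrow{\text{a.s.}}}
\newcommand{\topr}{\xrightarrow{\prob}}

\title{A short proof of consistency and asymptotic normality\\
for the geometric-record estimator of the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alcalde, Gouet, Lafuente, L\'opez and Sanz introduced an estimator of the tail
index built from geometric records. They proved that it is strongly consistent
and asymptotically normal for Pareto-type distributions, under a condition on
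the derivative of the slowly varying factor. We give a short proof of their
theorem. When the geometric records are listed in order of appearance, the
estimator becomes a smooth function of a single average, whose terms can be
bounded on both sides by independent geometric random variables. The argument
also requires less. Strong consistency holds for every continuous Pareto-type
distribution, and asymptotic normality holds without differentiability, under a
weaker rate condition which we show to be sharp.
\end{abstract}

\noindent\textbf{Keywords:} Tail index, Pareto-type distributions, Geometric
records, Strong consistency, Asymptotic normality, Random sums

\section{Introduction}

The frequency of very large observations in a heavy-tailed model is governed by
one exponent. A distribution function $F$ is of Pareto type, with tail index
$\gamma>0$, if its survival function $\Fb=1-F$ has the form
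\begin{equation}\label{eq_type}
  \Fb(x)=x^{-\gamma}L(x),\qquad x>D,
\end{equation}
where $D>0$ and $L$ is positive and slowly varying, that is, $L(tx)/L(x)\to1$ as
$x\to\infty$ for each $t>0$. The index can be estimated from upper order
statistics, as in Hill \cite{Hill75}, or from record values, as in Berred
\cite{Berred92}.

Records are scarce, so it is useful to retain every observation larger than a
fixed fraction $\delta$ of the current record. Observations defined by such a
multiplicative threshold are called geometric records \cite{Eliazar05,Gouet12}.
For their additive counterparts, the $\delta$-records, see \cite{Lopez13} for
distribution theory and \cite{Alcalde25,Gouet14} for likelihood inference.

Alcalde, Gouet, Lafuente, L\'opez and Sanz \cite{Alcalde26} derived the maximum
likelihood estimator of $\gamma$ from discretized geometric records in the Pareto
model. Their main result \cite[Theorem 3.10]{Alcalde26} is that this estimator is
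strongly consistent and asymptotically normal under \eqref{eq_type}, provided
that $L$ is differentiable and, for some $\eta>0$,
\begin{equation}\label{eq_old}
  \frac{xL'(x)}{L(x)}
  =\mathrm{o}\left(\frac{1}{\log x\,(\log\log x)^{2+\eta}}\right)
  \quad\text{as }x\to\infty.
\end{equation}
Their proof, the only one we know of, first treats the Pareto case by computing
moments of the block of statistics attached to each record. It then transforms
the data into a Pareto sequence and shows that the blocks of the two sequences
eventually coincide. The two sequences need not have the same geometric records,
so this step requires the joint law of the two near-record counts, the joint law
of the discretized near-record values, and a separate analysis of fractional
parts for the records.

In this paper we give a direct proof. We keep from \cite{Alcalde26} the idea of a
comparison with the Pareto model through $\Fb$, but we apply it to one geometric
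record at a time, relative to the threshold that this observation had to exceed.
This has three consequences. First, records and near-records are handled
together, and the estimator becomes a function of one average. Second, there is
no second sequence of geometric records to be matched with the first, and the
comparison reduces to one chain of inequalities, \eqref{eq_chain} below. Third,
the Pareto case needs no separate treatment, and the asymptotic variance comes
from the variance of a geometric distribution. No result of \cite{Alcalde26} is
used.

The tools are classical. Successive conditional probability integral transforms
are those of Rosenblatt \cite{Rosenblatt52}; for ordinary records they give the
usual representation by exponential spacings \cite{Arnold98}. Bounding a
regularly varying function between two powers is the standard way to prove the
consistency of Hill's estimator \cite[Section 3.2]{deHaan06}. The central limit
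theorem for a random number of terms is due to Anscombe \cite{Anscombe52} and
R\'enyi \cite{Renyi57}; its statement and short proof are recalled in the
Appendix.

After defining the estimator, we express it through a single average in
Section~\ref{sec_average} and prove the theorem in Section~\ref{sec_asymptotic}.
Section~\ref{sec_critical}, which is not needed for that proof, shows that our
rate condition is sharp. Section~\ref{sec_conclusions} concludes.

\subsection{Notation and preliminaries}

We write $\toas$, $\topr$ and $\Rightarrow$ for convergence almost surely, in
probability and in distribution, $\ind(\cdot)$ for an indicator, and $Z$ for a
standard normal random variable.

Throughout, $X_1,X_2,\ldots$ are i.i.d.\ nonnegative random variables whose
distribution function $F$ is continuous and satisfies \eqref{eq_type}. In
particular, $\Fb>0$ everywhere. We fix $\delta\in(0,1)$, an integer $m\ge2$ and a
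threshold $A>0$, and put
\[
  a:=\delta^{-1/m}>1,\qquad \beta:=a^{-\gamma}=\delta^{\gamma/m}\in(0,1).
\]
For $y>t>0$, let $J(t,y)$ be the integer $j\ge0$ such that $a^jt<y\le a^{j+1}t$.

An observation is a \emph{record} if it exceeds the maximum of the previous ones,
and a \emph{geometric record} if it exceeds $\delta$ times that maximum; $X_1$
counts as both. Let $R_1<R_2<\cdots$ be the records larger than $A$, so that
$R_1$ is the first observation above $A$, and set $R_0:=A$. The
\emph{near-records associated with $R_i$} are the observations in
$(\delta R_i,R_i]$ that arrive after $R_i$ and before $R_{i+1}$. Denote their
number by $S_i$ and their values by $X_i^1,\ldots,X_i^{S_i}$. The discretized
data are
\[
  K_i:=J(R_{i-1},R_i),\qquad V_i^j:=J(\delta R_i,X_i^j)\in\{0,\ldots,m-1\}.
\]
With
\[
  W_n:=mn+\sum_{i=1}^n\sum_{j=1}^{S_i}V_i^j+\sum_{i=1}^nK_i,
  \qquad N_n:=n+\sum_{i=1}^nS_i,
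\]
the estimator of \cite{Alcalde26}, denoted there by $\hat\gamma^A_{\delta,m,n}$, is
\begin{equation}\label{eq_estimator}
  \hat\gamma_n:=m\log_\delta\left(\frac{W_n}{W_n+N_n}\right)
  =h\left(\frac{W_n}{N_n}\right),
  \qquad\text{where }h(x):=\log_a\left(1+\frac1x\right).
\end{equation}

\section{Representation of the estimator through a single average}
\label{sec_average}

Let $Y_1=R_1,Y_2,Y_3,\ldots$ be the geometric records from $R_1$ onward, in order
of appearance. Equivalently, $Y_k=X_{\tau_k}$, where $\tau_0:=0$,
$\tau_k:=\inf\{j>\tau_{k-1}:X_j>T_k\}$, and the thresholds are
\[
  T_1:=A,\qquad T_k:=\delta\max\{Y_1,\ldots,Y_{k-1}\},\quad k\ge2.
\]
For $k\ge2$, $T_k$ is $\delta$ times the record at time $\tau_{k-1}$. As $F$ has
unbounded support, there are infinitely many records and they tend to infinity.
Hence, almost surely, every $\tau_k$ is finite and
$T_2\le T_3\le\cdots\to\infty$. We measure the excess of $Y_k$ over its threshold
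in two ways:
\[
  G_k:=J(T_k,Y_k),\qquad U_k:=\frac{\Fb(Y_k)}{\Fb(T_k)}.
\]
The first sequence determines the estimator, and the second has a known law.

\begin{prop}\label{prop_identity}
For every $n\ge1$,
\[
  W_n=m+\sum_{k=1}^{N_n}G_k
  \qquad\text{and}\qquad
  n=1+\sum_{k=2}^{N_n}\ind(G_k\ge m).
\]
\end{prop}

\begin{proof}
The list $Y_1,\ldots,Y_{N_n}$ consists of $R_1,\ldots,R_n$ and their associated
near-records. We have $G_1=K_1$. If $Y_k$ is the record $R_i$ with $i\ge2$, then
$T_k=a^{-m}R_{i-1}$ and $G_k=m+K_i\ge m$. If $Y_k$ is the near-record $X_i^j$,
then $T_k=\delta R_i$ and $G_k=V_i^j<m$. Both identities follow by summing.
\end{proof}

\begin{prop}\label{prop_uniform}
The random variables $U_1,U_2,\ldots$ are i.i.d.\ and uniform on $(0,1)$.
\end{prop}

\begin{proof}
Let $\mathcal H$ be the $\sigma$-algebra of the observations up to the stopping
time $\tau_{k-1}$. Then $T_k$ and $U_1,\ldots,U_{k-1}$ are $\mathcal H$-measurable,
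while the later observations are i.i.d.\ with law $F$ and independent of
$\mathcal H$. Summing over the waiting time for $Y_k$ gives
\[
  \prob(Y_k>y\mid\mathcal H)=\sum_{j=0}^\infty F(T_k)^j\,\Fb(y)
  =\frac{\Fb(y)}{\Fb(T_k)},\qquad y\ge T_k.
\]
This conditional survival function is continuous, and $U_k$ is its value at
$Y_k$. Thus $U_k$ is uniform given $\mathcal H$.
\end{proof}

For $b\in(0,1)$, define
\[
  \xi_k(b):=\lfloor\log_bU_k\rfloor .
\]
This is nondecreasing in $b$. For fixed $b$, the variables
$\xi_1(b),\xi_2(b),\ldots$ are i.i.d.\ and geometric, with
\begin{equation}\label{eq_geometric}
  \prob(\xi_k(b)\ge j)=b^j\quad(j=0,1,\ldots),\qquad
  \espe\,\xi_k(b)=\frac{b}{1-b}.
\end{equation}
We denote the mean and the variance of $\xi_k(\beta)$ by
\[
  \mu:=\frac{\beta}{1-\beta},\qquad v:=\frac{\beta}{(1-\beta)^2}=\mu(1+\mu).
\]

\section{Asymptotic properties for Pareto-type distributions}
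\label{sec_asymptotic}

We compare $G_k$ with $\xi_k(\beta)$ by means of the ratio
$q(x):=\Fb(ax)/\Fb(x)$, $x>0$. For $x>D$ it equals $\beta L(ax)/L(x)$, so
$q(x)\to\beta$ as $x\to\infty$. This is enough for consistency. For asymptotic
normality we assume
\begin{equation}\label{eq_new}
  \frac{L(ax)}{L(x)}-1=\mathrm{o}\left(\frac{1}{\sqrt{\log x}}\right)
  \quad\text{as }x\to\infty.
\end{equation}

\begin{remark}\label{rem_conditions}
Condition \eqref{eq_old} implies \eqref{eq_new}. Indeed, the mean value theorem
for $u\mapsto\log L(e^u)$ gives $\log(L(ax)/L(x))=(\log a)\,yL'(y)/L(y)$ for some
$y\in(x,ax)$, and under \eqref{eq_old} this is $\mathrm{o}(1/\log x)$. The
converse fails, for example, when $L(x)$ eventually equals $(\log x)^p$ with
$p\ne0$, or $\exp((\log x)^p)$ with $0<p<1/2$.
\end{remark}

We need three lemmas, proved in Section~\ref{sec_proofs}. The first is the basic
comparison, and the other two follow from it.

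\begin{lemma}\label{lemma_sandwich}
Let $k\ge1$ and $0<b\le c<1$. Almost surely, if $b\le q\le c$ on $[T_k,Y_k]$, then
\[
  \xi_k(b)\le G_k\le\xi_k(c).
\]
\end{lemma}

\begin{lemma}\label{lemma_lln}
For every integer $j\ge0$, as $N\to\infty$,
\[
  \frac1N\sum_{k=1}^NG_k\toas\mu
  \qquad\text{and}\qquad
  \frac1N\sum_{k=1}^N\ind(G_k\ge j)\toas\beta^j.
\]
\end{lemma}

\begin{lemma}\label{lemma_error}
Let $B_N:=\sum_{k=1}^N|G_k-\xi_k(\beta)|$. Under \eqref{eq_new},
$B_N/\sqrt N\topr0$ as $N\to\infty$.
\end{lemma}

By Remark~\ref{rem_conditions}, the following result contains
\cite[Theorem 3.10]{Alcalde26}.

\begin{theorem}\label{thm_main}
Let $F$ be a continuous distribution function satisfying \eqref{eq_type}, and let
$\delta\in(0,1)$, $A>0$ and the integer $m\ge2$ be arbitrary. Then, as
$n\to\infty$:
\begin{enumerate}[a)]
\item $\hat\gamma_n\toas\gamma$.
\item If \eqref{eq_new} holds, and in particular if $L$ is differentiable and
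satisfies \eqref{eq_old}, then
\[
  \sqrt n\,(\hat\gamma_n-\gamma)\Rightarrow\sigma_{\delta,m}Z,
  \qquad\text{where }
  \sigma_{\delta,m}:=
  \frac{m(1-\delta^{\gamma/m})\,\delta^{\frac\gamma2(1-\frac1m)}}{-\log\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $N_n\ge n$, Proposition~\ref{prop_identity} and Lemma~\ref{lemma_lln} give
\begin{equation}\label{eq_limits}
  \frac{W_n}{N_n}\toas\mu\qquad\text{and}\qquad\frac{n}{N_n}\toas\beta^m.
\end{equation}
As $h(\mu)=\log_a(1/\beta)=\gamma$, part a) follows from \eqref{eq_estimator}.

For b), use Proposition~\ref{prop_identity} to write
\begin{equation}\label{eq_decomposition}
  \sqrt n\left(\frac{W_n}{N_n}-\mu\right)
  =\sqrt{\frac{n}{N_n}}\;\frac{1}{\sqrt{N_n}}\sum_{k=1}^{N_n}(\xi_k(\beta)-\mu)
  +\frac{\sqrt n}{N_n}\left(m+\sum_{k=1}^{N_n}(G_k-\xi_k(\beta))\right).
\end{equation}
The first term converges in distribution to $\sqrt{\beta^mv}\,Z$, by
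\eqref{eq_limits} and the Anscombe--R\'enyi theorem (Lemma~\ref{lemma_anscombe}).
Fix an integer $C>\beta^{-m}$. Almost surely, $n\le N_n\le Cn$ for large $n$, and
then the second term is at most $(m+B_{Cn})/\sqrt n$ in absolute value. By
Lemma~\ref{lemma_error}, it tends to $0$ in probability. Finally,
$h'(\mu)=-1/(v\log a)$, so the delta method gives a centered normal limit for
$\sqrt n(\hat\gamma_n-\gamma)$, with standard deviation
\[
  \frac{\sqrt{\beta^mv}}{v\log a}
  =\frac{(1-\beta)\beta^{(m-1)/2}}{\log a}=\sigma_{\delta,m}.\qedhere
\]
\end{proof}

\begin{remark}
For data whose last block of near-records may be incomplete, \cite{Alcalde26}
replaces $W_n$ by $W_n-m$ and uses the near-records seen so far. By the proof of
Proposition~\ref{prop_identity}, this version is exactly
$h(N^{-1}\sum_{k=1}^NG_k)$, where $N$ is the number of the $Y_k$ observed. For
$n\ge2$ records we have $N_{n-1}<N\le N_n$. Hence $n/N\toas\beta^m$, and the proof
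above applies to this version too, however $N$ is chosen in that range.
\end{remark}

\subsection{Proofs of Lemmas \ref{lemma_sandwich}--\ref{lemma_error}}
\label{sec_proofs}

\begin{proof}[Proof of Lemma~\ref{lemma_sandwich}]
Write $t=T_k$ and $j=G_k$, so that $a^jt<Y_k\le a^{j+1}t$. The points
$t,at,\ldots,a^jt$ lie in $[T_k,Y_k]$, and
$\Fb(a^it)/\Fb(t)=q(t)q(at)\cdots q(a^{i-1}t)$ for each $i\ge0$. Therefore
\begin{equation}\label{eq_chain}
  b^{j+1}\le\frac{\Fb(a^{j+1}t)}{\Fb(t)}\le U_k\le\frac{\Fb(a^jt)}{\Fb(t)}\le c^j.
\end{equation}
Almost surely $U_k$ is not an integer power of $b$. Thus $\log_bU_k<j+1$ and
$\log_cU_k\ge j$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_lln}]
Let $f(x)=x$ or $f(x)=\ind(x\ge j)$, and fix $0<b<\beta<c<1$. Since
$T_k\toas\infty$ and $q(x)\to\beta$, Lemma~\ref{lemma_sandwich} shows that, almost
surely, $\xi_k(b)\le G_k\le\xi_k(c)$ for all large $k$. As $f$ is nondecreasing,
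the strong law of large numbers gives
\[
  \espe f(\xi_1(b))\le\liminf_{N\to\infty}\frac1N\sum_{k=1}^Nf(G_k)
  \le\limsup_{N\to\infty}\frac1N\sum_{k=1}^Nf(G_k)\le\espe f(\xi_1(c))
  \quad\text{a.s.}
\]
Now let $b\uparrow\beta$ and $c\downarrow\beta$ along sequences, and use
\eqref{eq_geometric}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_error}]
If $G_k\ge m+1$, then $T_{k+1}\ge\delta Y_k>\delta a^{m+1}T_k=aT_k$. By
Lemma~\ref{lemma_lln}, this happens with limiting frequency $\beta^{m+1}$, and the
thresholds never decrease from $T_2$ onward. So, if we fix $\rho$ with
$0<\log_a\rho<\beta^{m+1}$, then almost surely $T_k\ge\rho^k$ for all large $k$.

By \eqref{eq_new}, the deterministic numbers
$\varepsilon_k:=\sup_{x\ge\rho^k}|q(x)-\beta|$ are $\mathrm{o}(k^{-1/2})$. Put
\[
  \Delta_k:=\xi_k(\beta+\varepsilon_k)-\xi_k(\beta-\varepsilon_k)\ge0,
\]
with $\Delta_k:=0$ for the finitely many $k$ for which one of the arguments is
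outside $(0,1)$. By Lemma~\ref{lemma_sandwich}, almost surely
$|G_k-\xi_k(\beta)|\le\Delta_k$ for all large $k$. Hence
$B_N\le M+\sum_{k=1}^N\Delta_k$ for all $N$, with an almost surely finite random
variable $M$. By \eqref{eq_geometric},
$\espe\Delta_k=\mathrm{O}(\varepsilon_k)=\mathrm{o}(k^{-1/2})$. Thus
$\espe\sum_{k=1}^N\Delta_k=\mathrm{o}(\sqrt N)$, and Markov's inequality completes
the proof.
\end{proof}

\section{Behavior of the estimator at the critical rate}\label{sec_critical}

The proof of Theorem~\ref{thm_main} is now complete. The same comparison shows
that $\mathrm{o}$ cannot be replaced by $\mathrm{O}$ in \eqref{eq_new}.

\begin{prop}\label{prop_bias}
Suppose that $\sqrt{\log x}\,(L(ax)/L(x)-1)\to\lambda\in\mathbb R$ as
$x\to\infty$. Then
\[
  \sqrt n\,(\hat\gamma_n-\gamma)\Rightarrow
  \sigma_{\delta,m}Z-\frac{2\lambda\sqrt\gamma}{\log a}.
\]
\end{prop}

\begin{proof}
The proof of Proposition~\ref{prop_uniform}, with thresholds $R_{i-1}$, shows that
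the ratios $\Fb(R_i)/\Fb(R_{i-1})$ are i.i.d.\ uniform. Hence
$-n^{-1}\log\Fb(R_n)\toas1$. Every slowly varying function satisfies
$\log L(x)=\mathrm{o}(\log x)$ \cite[Proposition 1.3.6]{Bingham89}, so
$n^{-1}\log R_n\toas1/\gamma$. For $n\ge2$ and $N_{n-1}<k\le N_n$ we have
$\delta R_{n-1}\le T_k<Y_k\le R_n$. By \eqref{eq_limits}, both $k^{-1}\log T_k$
and $k^{-1}\log Y_k$ therefore tend to $\beta^m/\gamma$ almost surely, and
\[
  \sup_{x\in[T_k,Y_k]}\bigl|\sqrt k\,(q(x)-\beta)-\theta\bigr|\toas0,
  \qquad\text{where }\theta:=\lambda\beta\sqrt{\gamma\beta^{-m}}.
\]
For real $t$, put $\zeta_k(t):=\xi_k(\beta+t/\sqrt k)-\xi_k(\beta)$, with the
value $0$ when $\beta+t/\sqrt k\notin(0,1)$. If $s<\theta<t$,
Lemma~\ref{lemma_sandwich} gives, almost surely,
\begin{equation}\label{eq_critical}
  \zeta_k(s)\le G_k-\xi_k(\beta)\le\zeta_k(t)\quad\text{for all large }k.
\end{equation}

For fixed $t$, the $\zeta_k(t)$ are independent, and
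$\sqrt k\,\espe\zeta_k(t)\to t/(1-\beta)^2$ by \eqref{eq_geometric}. Also
$\espe[\zeta_k(t)^2]\to0$ by dominated convergence, since $\xi_1(\cdot)$ is almost
surely continuous at $\beta$ and is bounded near $\beta$ by the square-integrable
variable $\xi_1((1+\beta)/2)$. Chebyshev's inequality yields
\[
  \frac1{\sqrt N}\sum_{k=1}^N\zeta_k(t)\topr\frac{2t}{(1-\beta)^2}.
\]
The sums $\sum_{k\le N}\zeta_k(t)$ are monotone in $N$, and for each
$\varepsilon\in(0,1)$ the index $N_n$ almost surely lies between the two numbers
$\lfloor(1\pm\varepsilon)\beta^{-m}n\rfloor$ for large $n$. Thus the limit also
holds with $N_n$ in place of $N$. Letting $s\uparrow\theta$ and
$t\downarrow\theta$ in \eqref{eq_critical}, we find that the second term of
\eqref{eq_decomposition} converges in probability to
$2\theta\beta^{m/2}/(1-\beta)^2=2\lambda\sqrt\gamma\,v$. The first term has the
same limit as before, and the delta method, with $h'(\mu)=-1/(v\log a)$, gives the
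result.
\end{proof}

For example, if $L(x)=\exp(\sqrt{\log x})$ for large $x$, then
$\lambda=(\log a)/2$ and the limit law has mean $-\sqrt\gamma$, whatever the values
of $\delta$, $m$ and $A$.

\section{Conclusions and future work}\label{sec_conclusions}

The estimator of \cite{Alcalde26} is a function of the average discretized excess
of the geometric records over their thresholds. Bounding these excesses by
geometric variables reduces its asymptotic theory to the law of large numbers and
the central limit theorem for i.i.d.\ sequences. Consistency requires only a
continuous Pareto-type distribution, and a bias enters the normal limit when
$L(ax)/L(x)-1$ behaves like a nonzero multiple of $(\log x)^{-1/2}$.

The proof of Proposition~\ref{prop_uniform} uses only that each threshold is
determined by the past. It may therefore be a starting point for studying the
adaptive choice of $\delta$ proposed in \cite{Alcalde26}, which we have not
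treated here.

\appendix
\section{Appendix}

For completeness, we recall the theorem of Anscombe \cite{Anscombe52} and R\'enyi
\cite{Renyi57}, with its standard proof. It assumes no independence between the
number of terms and the terms themselves.

\begin{lemma}\label{lemma_anscombe}
Let $\Sigma_N$ be the partial sums of i.i.d.\ random variables with mean $0$ and
variance $v\in(0,\infty)$. Let $\nu_n$ be positive integer-valued random variables
with $\nu_n/n\topr\kappa$ for a constant $\kappa\in(0,\infty)$. Then
$\Sigma_{\nu_n}/\sqrt{\nu_n}\Rightarrow\sqrt v\,Z$.
\end{lemma}

\begin{proof}
Put $r_n:=\lceil\kappa n\rceil$. For $t>0$ and $0<\varepsilon<\kappa$,
Kolmogorov's maximal inequality, applied on each side of $r_n$, gives
\[
  \prob\bigl(|\Sigma_{\nu_n}-\Sigma_{r_n}|>t\sqrt n\bigr)
  \le\prob\bigl(|\nu_n-r_n|>\varepsilon n\bigr)+\frac{2\varepsilon v}{t^2}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that
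$(\Sigma_{\nu_n}-\Sigma_{r_n})/\sqrt n\topr0$. The central limit theorem for
$\Sigma_{r_n}$ and Slutsky's theorem give the claim.
\end{proof}

\end{document}
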